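\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}
\def\eps{\varepsilon}
\def\wt{\widetilde}
\newcommand{\bM}[1]{\boldsymbol{#1}}
\newcommand{\dfn}{\stackrel{\textnormal{def}}{=}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}
\title{The AWGN BC with MAC Feedback: Approximate Capacity for Two Users, and for $K$ Users with Generic Noise Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user Additive White Gaussian Noise Broadcast Channel (AWGN-BC) with correlated noises, whose receivers share an AWGN Multiple Access Channel (MAC) for active feedback. For two users we find the capacity region to within three bits per user, for all channel parameters. For every $K$ and almost every eigenbasis of the noise covariance, we find the region to within a factor $1-\eps$ and an additive constant, uniformly in the noise eigenvalues and the powers of both links. For these eigenbases, this gives the exact tradeoff between feedback SNR and degrees of freedom. The scheme removes one noise dimension per round of interaction, using modulo sums computed by the MAC. The converse uses a chain of virtual receivers. For the same eigenbases we also determine what the computation is worth at high SNR. In the worst case over the noise spectrum, separate noiseless feedback links need exactly $\frac{K}{K-1}\sum_{s=2}^K\frac1s\sim\ln K$ times the rate of the MAC.
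\end{abstract}

\section{Introduction}
Feedback can enlarge the capacity region of the AWGN-BC \cite{OL}, and with correlated noises the gain can be unbounded. Gastpar, Lapidoth, Steinberg and Wigger \cite{GLSW} showed that noiseless feedback can give prelog $K$ when the noise covariance has rank one. Ardestanizadeh, Minero and Franceschetti \cite{LQG} bounded the prelog by $K-\rho+1$ for rank $\rho$, and attained this bound for special covariances. These gains appeared to be fragile: with two users and passive feedback of fixed noise variance, the prelog is one \cite{GLSW}. Other work on imperfect feedback gives inner bounds, or conditions under which the region grows \cite{SW,VP,WW,RPPW}.

Ben-Yishai and Shayevitz \cite{BS} proposed a model in which two receivers actively share one noisy MAC. They reduced it to linear coding with noiseless feedback, at the price of inserting the feedback noise into the forward link. They gave no converse, and the sum rate of their reduction never exceeds the capacity of the feedback link (Note~\ref{note:cap}). This leaves open how much rate a feedback MAC of a given SNR can buy.

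We answer this question approximately. Theorem~\ref{thm:K} covers any number of users and almost every eigenbasis of the noise covariance. Its region depends only on the eigenvalues and the powers, and it is exact in degrees of freedom. For example, with generic noise of rank $\rho$ and a feedback SNR of order $P^\alpha$, the sum prelog is $1+(K/\rho-1)\min\{\alpha,1\}$. Theorem~\ref{thm:two} covers the model of \cite{BS} for every covariance, with a universal gap. Theorem~\ref{thm:sep} shows that addition over the MAC saves a factor in feedback rate that can grow like $\ln K$, and identifies the largest such factor exactly.

We build on several known ideas. Adding modulo-reduced linear functions of the outputs over the feedback MAC is due to \cite{BS}, and is a form of computation coding \cite{NG}. Broadcasting one correction that serves several receivers goes back to Dueck \cite{Dueck}. Our monomials and our use of Diophantine approximation come from interference alignment \cite{CJ,MOMK}, although here they align noise and are applied at the receivers. Auxiliary receivers are an established converse tool \cite{GN}. The analysis of separate links adapts arguments from storage repair \cite{Dimakis,CJMRS} and secret sharing \cite{HLKB}.

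\section{Preliminaries}
Logarithms are in base $2$, $[K]\dfn\{1,\ldots,K\}$, and $x^+\dfn\max\{x,0\}$. Operations on rate vectors act entrywise. Boldface denotes a sequence over the whole block, and a set subscript denotes a collection of users. We write $\TT\dfn\mathbb{R}/\ZZ$, and $\|x\|$ for the distance from $x$ to $\ZZ$.

\subsection{A Diophantine Property}
We use the following theorem of Kleinbock and Margulis \cite{KM}. Let $\phi_1,\ldots,\phi_n$ be real analytic on a domain in $\mathbb{R}^D$, with $1,\phi_1,\ldots,\phi_n$ linearly independent over $\mathbb{R}$. Then for almost every $v$ and every $\delta>0$, only finitely many $a\in\ZZ^n$ satisfy $\|\sum_i a_i\phi_i(v)\|\le|a|_\infty^{-n-\delta}$.

The next lemma is a standard transference consequence. It says that one real number can set $d$ modulo values at once.

\begin{lemma}\label{lem:hit}
Almost every $v\in\mathbb{R}^D$ is \emph{good}, in the following sense. For every list $f_1,\ldots,f_d$ of linearly independent integer polynomials there is a constant $c$ such that, for every integer $q\ge1$ and every $y\in\TT^d$, each interval of length $cq^{d+1}$ contains a point $x$ with
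\[
\|f_i(v)x-y_i\|\le1/q\quad\text{for all }i\in[d].
\]
\end{lemma}
\begin{proof}
There are countably many lists, so fix one and write $f=(f_i(v))_i$. Apply the quoted theorem to $f_2/f_1,\ldots,f_d/f_1$ with $\delta=1$. For almost every $v$ there is then a $c'>0$ such that
\begin{equation}\label{eq:dioph}
|a\cdot f|\ge c'|a|_\infty^{-d}\quad\text{for all }a\in\ZZ^d\setminus\{0\}.
\end{equation}
For $d=1$ this only requires $f_1(v)\ne0$.

Let $M=2dq$, and let $J$ be the probability density on $\TT$ proportional to $(\sin\pi Mz/\sin\pi z)^4$. The normalizing integral is $(2M^3+M)/3$, so $\int J(z)\sin^2(\pi z)\,dz\le3/(2M^2)$. Define
\[
\psi(z)=\Big(1-q^2\sum_{i}\sin^2\pi z_i\Big)\prod_iJ(z_i),\qquad z\in\TT^d.
\]
This trigonometric polynomial has degree below $2M$ in each variable. Its mean is at least $1/2$, and its coefficients are at most $3/2$ in modulus. Hence the average of $\psi(fx-y)$ over an interval of length $A$ is at least
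\[
\frac12-\frac{3}{2\pi A}\sum_{0<|a|_\infty\le2M}\frac1{|a\cdot f|}.
\]
By \eqref{eq:dioph}, the numbers $a\cdot f$ with $|a|_\infty\le2M$ are at least $c'(4M)^{-d}$ apart. The sum is therefore $O(q^d\log2q)$, and the average is positive when $A=cq^{d+1}$ with $c$ large. Finally, $\psi(z)>0$ implies $\|z_i\|\le1/q$ for all $i$.
\end{proof}

\section{Setup}
We use the model of \cite{BS} with $K\ge2$ receivers. Terminal A holds independent uniform messages $W=(W_1,\ldots,W_K)$ of rates $R_1,\ldots,R_K$, and Terminal $\mathrm{B}_j$ must decode $W_j$. At time $n\in[N]$, Terminals $\mathrm{B}_j$ and A respectively observe
\[
Y_{j,n}=X_n+Z_{j,n},\qquad \wt Y_n=\sum_{j=1}^K\wt X_{j,n}+\wt Z_n.
\]
The vectors $(Z_{j,n})_j$ are i.i.d.\ $\mathcal{N}(0,\Sigma)$ with $\Sigma\ne0$. The $\wt Z_n$ are i.i.d.\ $\mathcal{N}(0,\wt\sigma^2)$ with $\wt\sigma>0$. The two noise processes and the messages are independent.

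The input $X_n$ is a function of $(W,\wt Y^{n-1})$, and $\wt X_{j,n}$ is a function of $Y_j^n$. Common randomness is allowed. The expected average power is at most $P$ at Terminal A and at most $\wt P$ at each $\mathrm{B}_j$. The capacity region $\cC$ is the closure of the set of rates achievable with vanishing error probability.

Write $\Sigma=U\operatorname{diag}(\lambda_1,\ldots,\lambda_K)U^T$, with $U$ orthogonal and $\lambda_1\ge\cdots\ge\lambda_K\ge0$. Let $\sC(v)\dfn\frac12\log(1+P/v)$, with $\sC(0)=\infty$, and set
\[
C_m\dfn\sC(\lambda_m),\qquad F\dfn\tfrac12\log(1+\wt P/\wt\sigma^2).
\]

For nonempty $S\subseteq[K]$, let $U_S$ be the submatrix of $U$ with rows $S$ and the first $|S|$ columns. We call $U$ \emph{generic} if two conditions hold:
\begin{itemize}
\item Every $U_S$ is invertible.
\item There are $t\in\mathbb{R}^K$ and an invertible upper triangular matrix $U'$ such that, with $\Xi=(\xi_{ji})\dfn UU'$, the point $(t,\Xi)\in\mathbb{R}^{K+K^2}$ is good.
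\end{itemize}
The orthogonal factor in the QR decomposition of a standard Gaussian matrix is Haar distributed. By Lemma~\ref{lem:hit} and Fubini's theorem, Haar-almost every $U$ is generic.

For generic $U$, since $U'^{-1}$ is upper triangular, the noise at each time can be written as
\begin{equation}\label{eq:zeta}
Z_j=\sum_{i=1}^K\xi_{ji}\zeta_i,\qquad \operatorname{Var}\zeta_i=O(\lambda_i),
\end{equation}
with $\zeta$ a centered Gaussian vector. Here and below, constants may depend on $K$, $U$ and an accuracy parameter $\eps\in(0,1)$. They never depend on the eigenvalues or on $P,\wt P,\wt\sigma^2$.

For comparison we also consider \emph{separate links} of total rate $F_{\rm s}$ in place of the MAC. Each $\mathrm{B}_j$ then sends noiselessly, at time $n$, a function of $Y_j^n$ with values in a finite alphabet fixed in advance. The logarithms of the alphabet sizes, summed over $j$ and $n$, are at most $NF_{\rm s}$.

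\section{Coding Schemes}
\subsection{A Two-User Scheme}
Let $K=2$, with noise variances $0<\sigma_1^2\le\sigma_2^2$ and any correlation. Choose $\eta\in\mathbb{R}$ to minimize the variance of $Z_0\dfn\eta Z_1+(1-\eta)Z_2$, and denote that variance by $\sigma_0^2$.

\begin{lemma}\label{lem:two}
Let $P>\sigma_1^2$. There are $A_1\ge\sC(\sigma_1^2)-1$ and $A_2\ge\sC(\sigma_2^2)-\frac12$, with $A_1\ge A_2\ge0$, for which the following holds. Let $q$ be a positive integer with $q\sigma_0\le\sigma_1$ and $\log q\le\min\{F,A_2\}$. Then $(R_1,R_2)^+\in\cC$ whenever
\begin{gather*}
R_1\le A_1,\qquad R_2\le A_2-1,\\
R_1+R_2\le A_1+\log q-1.
\end{gather*}
\end{lemma}
\begin{proof}
We code over many long blocks and send $X=X'+X''$, as follows.
\begin{itemize}
\item The upper signal $X'$ is a Gaussian superposition codeword. Its total power is $P-\sigma_1^2$, and its satellite power is $v-\sigma_1^2$, where $v=\min\{P,\sigma_2^2\}$.
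\item The lower signal carries symbols $\theta_1\in q^{-1}\ZZ/\ZZ$ and $\theta_2\in\TT$. Let $\Delta^2=12\sigma_1^2$, and let $D,D'$ be fresh uniform dithers on $\TT$. Choose $X''\in[-\Delta/2,\Delta/2)$ so that $X/\Delta=\theta_1+\theta_2+D$ modulo $1$.
\item The receivers form, modulo $1$,
\begin{align*}
Q_1&=\eta Y_1/\Delta+D',\\
Q_2&=(1-\eta)Y_2/\Delta-D-D'.
\end{align*}
Thus $Q_1+Q_2=\theta_1+\theta_2+Z_0/\Delta$.
\item Terminal $\mathrm{B}_1$ rounds $Q_1$ to $\hat Q_1\in q^{-1}\ZZ/\ZZ$ and feeds it back with a channel code. In a later block, Terminal A includes $\hat Q_1-\theta_1$ in the cloud message.
\end{itemize}
Because of $D$, the signal $X''$ acts on the upper code as independent i.i.d.\ noise of variance $\sigma_1^2$. Gaussian noise is the worst additive noise for Gaussian inputs. The upper code therefore supports the cloud rate and total rate
\[
A_2=\tfrac12\log\frac{P+\sigma_2^2}{v+\sigma_2^2},\qquad
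A_1=A_2+\tfrac12\log\frac{v+\sigma_1^2}{2\sigma_1^2}.
\]
Checking the two possible values of $v$ gives the stated bounds on $A_1$ and $A_2$.

From the cloud message, $\mathrm{B}_1$ recovers $\theta_1$ and $\mathrm{B}_2$ obtains $\theta_2+Z_0/\Delta+(\hat Q_1-Q_1)$. Because of $D'$, the rounding error is uniform and independent of $(\theta_2,Z_0)$. So $\theta_2$ passes through a memoryless modulo channel with noise variance at most $1/(6q^2)$. Its capacity is at least $\log q-\frac12\log(\pi e/3)\ge\log q-1$.

Giving the remaining cloud rate $A_2-\log q$ to one user or the other yields $(A_1,\log q-1)$ and $(A_1-A_2+\log q,A_2-1)$. These are the corners of the stated region.
\end{proof}

\subsection{Peeling Sessions}
In the scheme above, Terminal A first fixes a combination of the receivers' data that the strong noise does not affect. It then repairs the remaining combination with the help of feedback. We now repeat this through many noise dimensions. Assume for the rest of this section that $U$ is generic.

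Let $\cP$ be the group of integer polynomials in $K^2$ indeterminates $x_{ji}$, with degree less than $L$ in each. Its rank is $\ell\dfn L^{K^2}$, and we put $\ell_+\dfn(L+1)^{K^2}$. The integer $L$ will depend only on $K$ and $\eps$.

Fix a set $T$ of $k$ receivers. For $p=(p_j)_{j\in T}\in\cP^T$ define
\begin{gather*}
\pi_i(p)\dfn\sum_{j\in T}x_{ji}p_j,\\
\Gamma_m\dfn\{p\in\cP^T:\pi_1(p)=\cdots=\pi_m(p)=0\}.
\end{gather*}
Then $\Gamma_0=\cP^T$. Also $\Gamma_k=0$, since a square matrix of indeterminates has nonzero determinant.

Choose $\cB_m\subset\Gamma_{m-1}$ by lifting a $\ZZ$-basis of $\pi_m(\Gamma_{m-1})$. These images have degree at most $L$ in each variable, so $|\cB_m|\le\ell_+$. By downward induction on $r$, the set $\cB_{r+1}\cup\cdots\cup\cB_k$ is a $\ZZ$-basis of $\Gamma_r$.

For $0\le m\le K$, a superscript $[m]$ denotes the substitution
\[
x_{ji}=t_j\xi_{ji}\ \ (i\ne m),\qquad x_{jm}=t_j,
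\]
where the second rule is void for $m=0$. Put $f_m(p)\dfn\sum_{j\in T}t_jp_j^{[m]}$. By \eqref{eq:zeta},
\begin{equation}\label{eq:identity}
\sum_{j\in T}t_jp_j^{[m]}Y_j=f_m(p)X+\sum_{i}\Big(\sum_{j\in T}t_j\xi_{ji}p_j^{[m]}\Big)\zeta_i.
\end{equation}
For $i\ne m$, the coefficient of $\zeta_i$ is $\pi_i(p)^{[m]}$. For $m\ge1$ we have $f_m(p)=\pi_m(p)^{[m]}$. Thus substitution $m$ puts the channel input in the place of the $m$th noise component.

Viewed as polynomials in $(t,\Xi)$, the $K^2$ substituted quantities are algebraically independent. For $m=0$ they remain so together with $t_1,\ldots,t_K$. Consequently:
\begin{itemize}
\item For $m\ge1$, the polynomials $f_m(p)$, $p\in\cB_m$, are linearly independent.
\item The polynomials $f_0(p)$, $p\in\cB_1\cup\cdots\cup\cB_k$, are linearly independent.
\end{itemize}
Lemma~\ref{lem:hit} therefore applies to these lists and their sublists.

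A \emph{session} has a type $(T,r)$, with $0\le r<k$, and an integer precision $q\ge1$. The data for $\mathrm{B}_j$ is a homomorphism $\theta_j:\cP\to\TT$, that is, one value for each of the $\ell$ monomials. Terminal $\mathrm{B}_j$ keeps a homomorphism $\hat\theta_j$, initially zero. The \emph{residual} is
\[
E(p)\dfn\sum_{j\in T}\big(\theta_j(p_j)-\hat\theta_j(p_j)\big)\in\TT.
\]

The session takes $r+1$ consecutive channel uses. It begins with an opening step, labeled $0$, and continues with steps labeled $r,r-1,\ldots,1$. Each step has a test set $\cB$, a width $u$ and a depth:
\begin{center}
\begin{tabular}{c|c|c|c}
label & test set & width & depth\\\hline
$0$ & $\cB_{r+1}\cup\cdots\cup\cB_k$ & $k-r$ & $r+1$\\
$m\ge1$ & $\cB_m$ & $1$ & $m$
\end{tabular}
\end{center}
In both cases $|\cB|\le u\ell_+$. A step with label $m$ and a \emph{tolerance} $a>0$ runs as follows.
\begin{itemize}
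\item Terminal A obtains estimates $\hat E(p)$ of $E(p)$ for $p\in\cB$. In the opening step it knows these values without feedback.
\item It finds a real number $x$ such that
\begin{equation}\label{eq:aim}
\Big\|\frac{f_m(p)\,x}{qa}-\hat E(p)\Big\|\le\frac1q\quad\text{for all }p\in\cB,
\end{equation}
and sends some $X$ with $|X-x|\le2a$.
\item Each $\mathrm{B}_j$, $j\in T$, adds to $\hat\theta_j$ the homomorphism
\[
p_j\mapsto t_jp_j^{[m]}Y_j/(qa)\bmod 1.
\]
\end{itemize}

\begin{lemma}\label{lem:session}
Suppose that in each step the estimates have error $O(1/q)$, the noise satisfies $|\zeta_i|=O(\sqrt{\lambda_i})$ for all $i$, and $a^2\ge\lambda_d$, where $d$ is the depth of the step. Then the session ends with $\hat\theta_j$ within $O(1/q)$ of $\theta_j$ on every monomial, for all $j\in T$.
\end{lemma}
\begin{proof}
A step decreases $E(p)$ by \eqref{eq:identity} divided by $qa$. Suppose the step has depth $d$, and let $p$ be one of the basis vectors of $\Gamma_{d-1}$. The terms with $\zeta_1,\ldots,\zeta_{d-1}$ vanish, and the other noise terms contribute $O(1/q)$.

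If $p$ is in the test set, \eqref{eq:aim} shows that the new residual is $O(1/q)$. If $p$ was tested earlier, the current label $m$ is positive and $p\in\Gamma_m$. Then $f_m(p)=0$, and the residual changes by only $O(1/q)$.

So at the end $\|E(p)\|=O(1/q)$ on a $\ZZ$-basis of $\cP^T$. A vector with a single monomial in a single coordinate is a fixed integer combination of that basis.
\end{proof}

We take the data from a grid in $\TT$ whose spacing exceeds twice this error bound. A session then delivers $\ell\log q-O(1)$ bits without error to \emph{each} receiver in $T$.

\subsection{Sharing the Two Channels}
A \emph{layer} $\nu$ consists of a type $(T_\nu,r_\nu)$ and a thickness $y_\nu\ge0$. In a session of this type, the steps of depth at most $m$ have total width
\[
u_\nu(m)=\begin{cases}m,&r_\nu\ge m,\\ |T_\nu|,&r_\nu<m.\end{cases}
\]

\begin{lemma}\label{lem:pack}
Suppose that a family of at most $2K$ layers satisfies
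\begin{equation}\label{eq:budget}
\sum_\nu u_\nu(m)y_\nu\le C_m\ \ (m\in[K]),\qquad\sum_\nu r_\nu y_\nu\le F.
\end{equation}
Then the rates $R_j=\big((1-\eps)\sum_{\nu:j\in T_\nu}y_\nu-O(1)\big)^+$ are achievable.
\end{lemma}
\begin{proof}
Take $L$ with $\ell/(\ell_++2)\ge1-\eps/2$. Take $b\ge1$ such that, with probability at least $1-\eps/2$, the bounds $|\zeta_i|\le b\sqrt{\lambda_i}$ and $|\wt Z|\le b\wt\sigma$ all hold throughout any given $K$ consecutive times. Let $c_0$ be a large constant. Discard the layers with $y_\nu<c_0$, and give the others the precision
\[
q_\nu=\big\lfloor2^{(y_\nu-c_0)/(\ell_++2)}\big\rfloor.
\]
Each layer starts a new session at every time. One channel use must therefore carry one instance of every step of every layer.

\emph{Forward link.} List these steps as $s=1,2,\ldots$ in order of nondecreasing depth. Let $n_s$ be the size of the test set of step $s$, and let $u_s,q_s,y_s$ be its width, precision and layer thickness. Let $c_1\ge2$ exceed the constants of Lemma~\ref{lem:hit} for the finitely many possible test sets. Define the tolerances by
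\[
a_0=\sqrt P/2,\qquad a_s=a_{s-1}/(c_1q_s^{n_s+2}).
\]
Put $x_0=0$. By Lemma~\ref{lem:hit}, we can successively choose $x_s\in[x_{s-1},x_{s-1}+a_{s-1}]$ satisfying \eqref{eq:aim} for step $s$. Terminal A sends the last of these points. Then $|X-x_s|\le2a_s$ for all $s\ge0$, and in particular $X^2\le P$.

If $c_0\ge\log c_1+2$, then $\log(a_{s-1}/a_s)\le u_sy_s-2$. For a step $s$ of depth $m$ with $\lambda_m>0$, summing and using \eqref{eq:budget} gives $0<\log(a_0/a_s)\le C_m-2$. Hence $P>\lambda_m$, and
\[
a_s^2\ge\frac{4P\lambda_m}{P+\lambda_m}\ge\lambda_m,
\]
as Lemma~\ref{lem:session} requires.

\emph{Feedback link.} Consider each non-opening step due at the next time, and each $p$ in its test set. Terminal $\mathrm{B}_j$ computes the digit $\lfloor q\hat\theta_j(p_j)\rfloor\in\{0,\ldots,q-1\}$, or uses $0$ if $j\notin T$. It packs all its digits into one integer, with radix $Kq$ for a digit of precision $q$, and sends $3b\wt\sigma$ times that integer.

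The MAC adds the $K$ integers without carries. If $|\wt Z|\le b\wt\sigma$, Terminal A recovers every digit sum by rounding. This gives each $E(p)$ to within $K/q$.

If anything is sent, the product $M$ of the radices satisfies
\[
0\le\log M\le\sum_\nu r_\nu\ell_+\log(Kq_\nu)\le F-\log6b,
\]
provided that $c_0\ge\ell_+\log K+\log6b$. In that case $\wt P>\wt\sigma^2$, and each squared input is at most $(\wt P+\wt\sigma^2)/4\le\wt P$.

\emph{Rates.} Start sessions at $N_0$ consecutive times, with independent uniform data, and let them finish. Steps that are absent at the two ends of this frame are skipped. A session succeeds whenever the noise bounds hold at its own times, whatever happens to other sessions. By Fano's inequality, it contributes at least $(1-\eps/2)\ell\log q_\nu-O(1)\ge(1-\eps)y_\nu-O(1)$ to the mutual information between the data and the outputs of each receiver in $T_\nu$.

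Repeated frames form a memoryless channel with $K$ data inputs, and independent outer codes achieve these mutual informations. Letting $N_0\to\infty$ completes the proof.
\end{proof}

\subsection{Sessions over Separate Links}
Define
\[
\mu_K\dfn\frac{K}{K-1}\sum_{s=2}^K\frac1s.
\]
This sequence is nondecreasing. Indeed, $\mu_k\ge\mu_{k-1}$ is equivalent to $\sum_{s=2}^k1/s\le(k-1)^2/k$, and the sum is at most $(k-1)/2$.

\begin{lemma}\label{lem:sep}
Lemma~\ref{lem:pack} remains true when the MAC is replaced by separate links of total rate $\mu_KF$.
\end{lemma}
\begin{proof}
We choose the sets $\cB_m$ so that each receiver has few values to report. Take $L\equiv1\pmod{K!}$, relabel so that $T=[k]$, and fix $1\le m<k$. Put $k'=k-m+1$. The \emph{color} of the monomial $\prod x_{ji}^{e_{ji}}$ is $\sum_{j=m}^kje_{jm}\bmod k'$. Among the monomials of degree less than $L-1$ in each variable, exactly $(L-1)^{K^2}/k'$ have color zero.

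For $m\le j\le k$, let $D_j$ be the minor of the matrix of indeterminates with rows $1,\ldots,m-1,j$ and columns $1,\ldots,m$. Let $p^{(j)}$ be the vector of cofactors of its last column, extended by zeros. Then $\pi_i(p^{(j)})=0$ for $i<m$, and $\pi_m(p^{(j)})=D_j$. The entries of $p^{(j)}$ are multilinear and do not involve column $m$.

Consider the $(L-1)^{K^2}$ vectors $wp^{(j)}$, where $w$ ranges over the color-zero monomials just counted. They lie in $\Gamma_{m-1}$, and their entries contain only color-zero monomials. In a lexicographic order beginning with $x_{11},\ldots,x_{m-1,m-1}$, the leading term of $wD_j$ is
\[
w\,x_{11}\cdots x_{m-1,m-1}\,x_{jm},
\]
with coefficient one. Its color determines $j$, so these leading terms are distinct. Together with the remaining monomials, the $wD_j$ thus form a $\ZZ$-basis of the integer polynomials of degree at most $L$ in each variable. They therefore span a direct summand of $\pi_m(\Gamma_{m-1})$, and we may choose $\cB_m$ to contain all the $wp^{(j)}$. It has at most $\ell_+-(L-1)^{K^2}=o(\ell)$ other elements, as $L\to\infty$.

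Before step $m$, each receiver in $T$ reports the digit of $\hat\theta_j$ on every color-zero monomial of $\cP$. It also reports the digit of $\hat\theta_j(p_j)$ for each of the other elements $p$ of $\cB_m$. This is $\ell/k'+o(\ell)$ digits per receiver, and it determines every $E(p)$, $p\in\cB_m$, to within $O(1/q)$.

In a layer of thickness $y$, a digit costs $\log q\le y/\ell$ bits. The layer therefore needs a total feedback rate of at most
\[
(1+o(1))\,y\sum_{m=1}^r\frac{k}{k-m+1}\le(1+o(1))\,\mu_K\,ry.
\]
The inequality holds because the summands increase with $m$, and their average over $m\le k-1$ is $\mu_k$. Shrinking all thicknesses slightly and taking $L$ large absorbs the factor $1+o(1)$.
\end{proof}

\section{Main Results}
Let $\cR$ be the set of nonnegative vectors $(R_1,\ldots,R_K)$ for which there exist $g_1\ge\cdots\ge g_K\ge0$ with
\begin{align}
\sum_{m=1}^Kg_m&\le F,\label{eq:R1}\\
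mg_m+\sum_{j=1}^K(R_j-g_m)^+&\le C_m,\qquad m\in[K].\label{eq:R2}
\end{align}
The minimum over $g_m$ of the left side of \eqref{eq:R2} is the sum of the $m$ largest rates, which is what a cut-set bound constrains. Condition \eqref{eq:R1} limits how closely a given feedback link can approach these minima.

\begin{theorem}\label{thm:K}
Let $U$ be generic, as almost every orthogonal matrix is, and let $\eps\in(0,1)$. There are constants $c=c(U)$ and $c'=c'(U,\eps)$ such that, for all eigenvalues and all $P,\wt P,\wt\sigma^2$,
\begin{align*}
R\in\cC\ &\Longrightarrow\ (R-c)^+\in\cR,\\
R\in\cR\ &\Longrightarrow\ ((1-\eps)R-c')^+\in\cC.
\end{align*}
The first implication requires only that every $U_S$ be invertible.
\end{theorem}

\begin{proof}
\emph{Achievability.} Let $(R,g)$ satisfy \eqref{eq:R1} and \eqref{eq:R2}. For $0\le z<\max_jR_j$ put
\begin{align*}
T(z)&=\{j:R_j>z\},\\
r(z)&=\min\big\{|\{m:g_m>z\}|,\ |T(z)|-1\big\}.
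\end{align*}
This pair is piecewise constant with at most $2K$ pieces. Make each piece a layer, with its length as the thickness. The layers that contain $j$ have total thickness $R_j$, and $\int r(z)\,dz\le\sum_mg_m\le F$.

For $z<g_m$, either $r(z)\ge m$ or $|T(z)|\le m$, so the width $u_\nu(m)$ is at most $m$. For $z\ge g_m$ it is at most $|T(z)|$. Integrating over $z$ bounds $\sum_\nu u_\nu(m)y_\nu$ by the left side of \eqref{eq:R2}. Lemma~\ref{lem:pack} now applies.

\emph{Converse.} Fix a code that is long and reliable enough that Fano's inequality gives $H(W_j|\bM Y_j)\le N$ for all $j$. All entropies are conditioned on the common randomness. Let $\kappa>0$ be the smallest eigenvalue among all the matrices $U_SU_S^T$. For $|T|=m$, the covariance of $Z_T$ satisfies
\begin{equation}\label{eq:kappa}
\Sigma_T\succeq\lambda_mU_TU_T^T\succeq\kappa\lambda_mI.
\end{equation}

Let $\rho$ be the rank of $\Sigma$. For $m\le\rho$, introduce a virtual output $\bM V_m=\bM X+\bM Z'_m$, which no terminal sees. Its noise is i.i.d.\ $\mathcal{N}(0,\kappa\lambda_m)$ and independent of the real system. We couple these outputs so that $\bM V_m$ is $\bM V_{m+1}$ plus independent noise.

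For $T=S\cup\{j\}$ with $|T|=|S|+1=m\le\rho$, we have
\begin{align}
h(\bM Y_j|\bM V_m,\bM Y_S)&\le h(\bM Z_j|\bM Z_S)+O(N),\label{eq:f1}\\
h(\bM V_m,\bM Y_T)&\le h(\bM Z'_m,\bM Z_T)+NC_m+O(N),\label{eq:f2}\\
h(\bM V_m,\bM Y_T|W)&\ge h(\bM Z'_m,\bM Z_T).\label{eq:f3}
\end{align}
To prove \eqref{eq:f1}, let $\sum_{i\in S}b_iZ_i$ be the best linear estimate of $Z_j$, with error variance $v$. Put $b_0=1-\sum_{i\in S}b_i$. By \eqref{eq:kappa} and Cauchy--Schwarz, $v\ge\kappa\lambda_mb_0^2/m$. The input cancels in $Y_j-\sum_{i\in S}b_iY_i-b_0V_m$, and what remains has variance at most $(m+1)v$.

For \eqref{eq:f2}, the Gaussian entropy bound, \eqref{eq:kappa} and concavity show that the output entropy exceeds the noise entropy by at most $\frac N2\log(1+(m+1)P/(\kappa\lambda_m))$. For \eqref{eq:f3}, apply the chain rule in time and condition the $n$th term also on $X_n$.

We now order the receivers greedily. Put $S_0=\emptyset$. For $m\le\rho$ let
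\[
NG_m\dfn\max_{j\notin S_{m-1}}H(W_j|\bM V_m,\bM Y_{S_{m-1}}),
\]
let $j_m$ attain the maximum, and put $S_m=S_{m-1}\cup\{j_m\}$. Set $G_m=0$ for $m>\rho$. The conditioning becomes stronger as $m$ grows, so $G_1\ge\cdots\ge G_K\ge0$.

First we bound $\sum_mG_m$. Write $j=j_m$ and $S=S_{m-1}$. Since $(W,\wt{\bM Y})$ determines $\bM X$,
\[
h(\bM Y_j|\bM V_m,\bM Y_S,W)\ge h(\bM Z_j|\bM Z_S,W,\wt{\bM Y}).
\]
Together with Fano's inequality and \eqref{eq:f1}, this gives
\begin{align*}
NG_m&\le I(W;\bM Y_j|\bM V_m,\bM Y_S)+N\\
&\le I(\bM Z_j;\wt{\bM Y}|W,\bM Z_S)+O(N).
\end{align*}
By the chain rule, the last mutual informations sum to at most $I(W,\bM Z_{[K]};\wt{\bM Y})=h(\wt{\bM Y})-h(\wt{\bM Z})$. The sum of the MAC inputs has power at most $K^2\wt P$, so this is at most $N(F+\log K)$. Hence
\begin{equation}\label{eq:G1}
\sum_mG_m\le F+O(1).
\end{equation}

Next fix $m\le\rho$, and let $T=S_m\cup\{j:R_j>G_m\}$. By \eqref{eq:f2}, \eqref{eq:f3} and the definition of $G_m$,
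\begin{align}
N\sum_{j\in T}R_j&\le I(W;\bM V_m,\bM Y_{S_m})+\sum_{j\in T}H(W_j|\bM V_m,\bM Y_{S_m})\nonumber\\
&\le NC_m+(|T|-m)NG_m+O(N).\label{eq:cut}
\end{align}
For $i\le m$ we have $R_{j_i}\ge G_i\ge G_m$. So $R_j\ge G_m$ for all $j\in T$, and \eqref{eq:cut} reads
\begin{equation}\label{eq:G2}
mG_m+\sum_j(R_j-G_m)^+\le C_m+O(1).
\end{equation}

Finally, let $c$ bound the constants in \eqref{eq:G1} and \eqref{eq:G2}, and replace $(R,G)$ by $((R-c)^+,(G-c)^+)$. Each left side either becomes zero or drops by at least $c$. This is clear for \eqref{eq:G1}, and for \eqref{eq:G2} when $G_m\ge c$. When $G_m<c$ and some $R_j$ exceeds $c$, the drop in \eqref{eq:G2} is at least $mG_m+(c-G_m)\ge c$. Thus $(R-c)^+\in\cR$. Since $\cR$ is closed, this extends to all of $\cC$.
\end{proof}

\begin{corollary}\label{cor:dof}
Fix a generic $U$ and let $P\to\infty$. Suppose that $\wt P/\wt\sigma^2=\Theta(P^\alpha)$ and $P/\lambda_m=\Theta(P^{\gamma_m})$, with $\alpha,\gamma_m\ge0$ and with $\gamma_m=\infty$ standing for $\lambda_m=0$. Then $\cC/(\frac12\log P)$ converges to the region \eqref{eq:R1}--\eqref{eq:R2} with $F=\alpha$ and $C_m=\gamma_m$.

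A sum prelog $d$ is achievable if and only if $md\le K\gamma_m$ for all $m$ and
\begin{equation}\label{eq:sum}
\sum_{l=1}^{K-1}\ \max_{l\le m<K}\frac{(d-\gamma_m)^+}{K-m}\le\alpha.
\end{equation}
In particular, for fixed $\Sigma$ of rank $\rho$ with generic $U$, the sum prelog is $1+(K/\rho-1)\min\{\alpha,1\}$.
\end{corollary}
\begin{proof}
The constraints are homogeneous. By the last paragraph of the preceding proof, bounded changes in $C_m$ and $F$ move $\cR$ by a bounded amount. Letting $P\to\infty$ and then $\eps\to0$ gives the limit.

The limit region is convex and symmetric, so we may take $R_j=d/K$ and $g_m\le d/K$. Then \eqref{eq:R2} becomes $(K-m)g_m\ge d-\gamma_m$. Taking the smallest nonincreasing solution gives the stated conditions. For rank $\rho$, substitute $\gamma_m=1$ for $m\le\rho$ and $\gamma_m=\infty$ otherwise.
\end{proof}

\begin{note}
The constant $c'$ in Theorem~\ref{thm:K} is not explicit, and we do not claim uniformity in $U$. For a fixed generic $U$, all receivers have noise variances of order $\lambda_1$. For two users, the next theorem removes these restrictions, as well as the factor $1-\eps$.
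\end{note}

\begin{theorem}\label{thm:two}
Let $K=2$, with $0<\sigma_1^2\le\sigma_2^2$ and any noise correlation. Let $\sigma_0^2=\min_\eta\operatorname{Var}(\eta Z_1+(1-\eta)Z_2)$, and let $\cR_2$ be the set of nonnegative pairs with
\begin{gather*}
R_1\le\sC(\sigma_1^2),\qquad R_2\le\sC(\sigma_2^2),\\
R_1+R_2\le\min\{\sC(\sigma_0^2),\ \sC(\sigma_1^2)+F\}.
\end{gather*}
If $R\in\cC$ then $(R-1)^+\in\cR_2$. If $R\in\cR_2$ then $(R-2)^+\in\cC$.
\end{theorem}
\begin{proof}
The three bounds that do not involve $F$ are cut-set bounds. For the fourth, let $\bM V$ be a virtual output with noise variance $\sigma_1^2$. By Fano's inequality,
\[
N(R_1+R_2)\le I(W;\bM V,\bM Y_1)+I(W;\bM Y_2|\bM V)+o(N).
\]
The first term is at most $N\sC(\sigma_1^2/2)\le N(\sC(\sigma_1^2)+\frac12)$. As in the proof of Theorem~\ref{thm:K}, the second is at most
\begin{align*}
h(\bM Y_2-\bM V)-h(\bM Z_2|W,\wt{\bM Y})&\le\tfrac N2+I(\bM Z_2;\wt{\bM Y}|W)\\
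&\le N(F+\tfrac32).
\end{align*}
Hence $R_1+R_2\le\sC(\sigma_1^2)+F+2$. This proves the first claim when both rates are at least $1$. Otherwise the single-user bounds suffice.

Now let $R\in\cR_2$. We may assume $P>\sigma_1^2$, since otherwise $(R-2)^+=0$. Put $g=(R_1+R_2-\sC(\sigma_1^2))^+$, so that
\[
g\le\min\{F,\ \sC(\sigma_2^2),\ \log(\sigma_1/\sigma_0)\}.
\]
The integer $q=\max\{1,\lfloor2^{g-1/2}\rfloor\}$ is admissible in Lemma~\ref{lem:two}, and $\log q\ge g-\frac32$. The three bounds of that lemma are then at least $R_1-1$, $R_2-\frac32$ and $R_1+R_2-\frac72$. The pair $R-2$ satisfies all three.
\end{proof}

\begin{note}\label{note:cap}
The reduction in \cite[Theorem 1]{BS} leads to a channel with power $P(1-\wt\sigma^2/\wt P)$ and an added common noise of variance $\wt\sigma^2P/\wt P$. By the cut-set bound, its sum rate is at most $\frac12\log(\wt P/\wt\sigma^2)<F$. For fixed fully anticorrelated noises, fixed $\wt\sigma^2$ and $\wt P=P$, this is prelog one, as with passive noisy feedback \cite{GLSW}. Theorem~\ref{thm:two} shows that the true prelog is two.
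\end{note}

Our last result measures what is gained by adding the feedback signals in the channel.

\begin{theorem}\label{thm:sep}
Let $U$ be generic.
\begin{enumerate}
\item[(a)] The achievability part of Theorem~\ref{thm:K} also holds with separate links of total rate $\mu_KF$ in place of the MAC.
\item[(b)] The factor $\mu_K$ cannot be lowered. Let $\lambda_m=P^{1-m}$ and $P\to\infty$. With $\wt P/\wt\sigma^2=P^\alpha$, all receivers can simultaneously attain prelog one if and only if $\alpha\ge K-1$. With separate links of total rate $\frac\alpha2\log P$, they can do so if and only if $\alpha\ge\mu_K(K-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use Lemma~\ref{lem:sep} in place of Lemma~\ref{lem:pack}. The MAC statement in (b) is \eqref{eq:sum} with $\gamma_m=m$ and $d=K$. Sufficiency for separate links then follows from (a).

It remains to prove necessity for separate links. Take a reliable code with all rates equal to $R$, and let $\Phi=(\Phi_1,\ldots,\Phi_K)$ be the feedback sequences. Inequalities \eqref{eq:f1}--\eqref{eq:f3} still hold, since their proofs did not use the form of the feedback. Let $\bM V_0$ be a constant and $C_0=0$.

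Fix a set $S$ with $|S|=m\le K-2$. Choose $j\notin S$ to maximize $NG\dfn H(W_j|\bM V_{m+1},\bM Y_S)$. The argument for \eqref{eq:cut}, applied to all $K$ messages and the outputs $(\bM V_{m+1},\bM Y_{S\cup\{j\}})$, gives
\begin{equation}\label{eq:Glow}
G\ge\frac{KR-C_{m+1}}{K-m-1}-O(1).
\end{equation}
By \eqref{eq:f1} and Fano's inequality,
\[
h(\bM Y_j|\bM V_{m+1},\bM Y_S,W)\le h(\bM Z_j|\bM Z_S)-NG+O(N).
\]
Subtracting this from \eqref{eq:f3} for $S\cup\{j\}$ yields
\begin{multline}\label{eq:up}
h(\bM V_{m+1},\bM Y_S|W)-h(\bM Z'_{m+1},\bM Z_S)\\
\ge NG-O(N).
\end{multline}
On the other hand, $W_S$ can be decoded from $\bM Y_S$, so \eqref{eq:f2} gives
\begin{multline}\label{eq:down}
h(\bM V_m,\bM Y_S|W)-h(\bM Z'_m,\bM Z_S)\\
\le N(C_m-mR)+O(N).
\end{multline}
For $m=0$, the left side of \eqref{eq:down} is read as zero.

The pair $(W,\Phi)$ determines $\bM X$, and $\bM V_m$ is a degraded version of $\bM V_{m+1}$. The difference of the left sides of \eqref{eq:up} and \eqref{eq:down} therefore equals $I(\Phi;\bM V_{m+1}|W,\bM V_m,\bM Y_S)$. Also, $\Phi_S$ is a function of $\bM Y_S$, and the virtual outputs are independent of $\bM Y_S$ given $(W,\Phi)$. Using \eqref{eq:Glow}, we obtain
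\begin{align}
I(\Phi;\bM V_{m+1}|W,\bM V_m,\Phi_S)&\ge I(\Phi;\bM V_{m+1}|W,\bM V_m,\bM Y_S)\nonumber\\
&\ge N\beta_m-O(N),\label{eq:secret}
\end{align}
where
\[
\beta_m\dfn\frac{KR-C_{m+1}}{K-m-1}-(C_m-mR).
\]
In words, level $m+1$ of the input depends on the feedback in a way that no $m$ links reveal.

Let $e_m(k)$ be the average of $H(\Phi|\Phi_S,W,\bM V_m)$ over all $S$ of size $k$. By submodularity of entropy, $e_m$ is convex in $k$, and $e_m(K)=0$. So $e_m(k)/(K-k)$ is nonincreasing in $k$, which is Han's inequality \cite{Han}. Averaging \eqref{eq:secret} over $S$ gives $e_m(m)\ge e_{m+1}(m)+N\beta_m-O(N)$, and hence
\[
\frac{e_m(m)}{K-m}\ge\frac{e_{m+1}(m+1)}{K-m-1}+\frac{N\beta_m}{K-m}-O(N).
\]
Summing over $m$ and using $e_0(0)\le NF_{\rm s}$,
\[
F_{\rm s}\ge K\sum_{m=0}^{K-2}\frac{\beta_m}{K-m}-O(1).
\]
Here $C_m=\frac m2\log P+O(1)$. If $R\sim\frac12\log P$, then every $\beta_m\sim\frac12\log P$. It follows that $\alpha\ge K\sum_{s=2}^K1/s=\mu_K(K-1)$.
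\end{proof}

\section{Example -- Common Interferers}
Suppose that $\rho<K$ interferers of power $P^\beta$, with $0\le\beta\le1$, reach all the receivers, each of which also has unit thermal noise. Assume that $\Sigma$ has a generic eigenbasis. Then $\gamma_m=1-\beta$ for $m\le\rho$, and $\gamma_m=1$ otherwise. By Corollary~\ref{cor:dof}, the sum prelog is
\[
\min\Big\{1,\ 1-\beta+\Big(\frac K\rho-1\Big)\min\{\alpha,1-\beta\}\Big\}.
\]
Without feedback it is $1-\beta$. Each unit of feedback prelog adds $K/\rho-1$ units of sum prelog, until a cut-set bound is met.

For instance, take ten receivers, two interferers and $\beta=\frac12$. A feedback SNR of order $P^{1/8}$ then restores the interference-free prelog of one, and no smaller exponent does.

\end{document}
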